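\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\GabDec}{\mathsf{GabDec}}
\newcommand{\HP}{\mathsf{HP}}

\begin{document}

\title{Maximum-Likelihood Decoding of Square Gabidulin Codes Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ML decoding of square Gabidulin codes is NP-hard}
\institute{}
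\maketitle

\begin{abstract}
Let $q$ be a fixed prime power. Gaborit recently proved that maximum-likelihood decoding of Gabidulin codes in $\F_{q^m}^n$ is NP-hard. His codes have dimension one, extension degree $m\approx3n$ and a support built from the input formula. He left open the cases of square codes ($m=n$) and of higher dimensions. We prove NP-hardness in both cases, by two deterministic reductions. Fix $0<\varepsilon<1$. The first reduction works for \emph{every} Gabidulin code with $m\le n+n^{1-\varepsilon}$ and dimension $k\le\frac13\log_qm$, provided $n$ exceeds a fixed polynomial in the size of the formula. It constructs only the received word and the radius, and it gives hardness even with an additive error $n^{1-\varepsilon}$. The second reduction shows that, for each fixed rational $R\in(0,1)$, decoding square codes of dimension $Rn+1$ is NP-complete, already at radii at most $n^\varepsilon$ above half the minimum distance. Here the length is chosen by the reduction. Both proofs start from a word whose nearby codewords can be listed exactly, and add a perturbation of small rank that encodes the formula.
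\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

A Gabidulin code \cite{Del78,Gab85} of length $n$ and dimension $k$ over $\F_{q^m}$ has minimum rank distance $d=n-k+1$, and errors of rank less than $d/2$ can be corrected efficiently. The basic members of the family are the \emph{square}, or full-length, codes, for which $m=n$. Every other Gabidulin code is a puncturing of a square one, and square or nearly square codes are a common choice in cryptography. For some of them, balls of radius $d/2$ already contain exponentially many codewords \cite{RWZ16}. This rules out efficient list decoding, but it says nothing about the cost of finding one close codeword, the problem studied in \cite{RJB20}.

In the Hamming metric, Guruswami and Vardy \cite{GV05} proved that maximum-likelihood decoding of Reed--Solomon codes is NP-hard. The hard radius was then lowered by Gandikota, Ghazi and Grigorescu \cite{GGG18} and by Wan and Zhang \cite{WZ26}. For general rank-metric codes, hardness goes back to Gaborit and Z\'emor \cite{GZ16}; see also the recent work of Gandikota, Jha and Venkitesh \cite{GJV26} on codes of every rate.

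The closest earlier result is due to Gaborit \cite{Gab26}: decoding one-dimensional Gabidulin codes at radius $n-2$ is NP-complete. His reduction stores the formula in the support of the code, a subspace of $\F_{q^m}$ of dimension about $m/3$. He asks whether hardness persists for square codes, in higher dimension, and at smaller radii. The square case needs another approach. The support is then the whole field, so there is only one code for each $(n,k)$ up to isometry, and the formula has to fit into the received word.

\subsection{The idea of the method}

The proofs have three ingredients.

\emph{A pivot problem over $\F_q(X)$.} Given a space of pairs of polynomials, we ask for a large subspace of pairs that all have the same ratio. We call this ratio a \emph{heavy point}. Gaborit's gadget adapts to this problem. Since no finite extension is involved, an instance can then be evaluated in any sufficiently large field.

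\emph{A midpoint word.} We construct a word $y_0$ whose nearby codewords are indexed by points $(a:b)$ of a projective line. We add to it a map of small rank, designed so that the distance to the codeword indexed by $(a:b)$ decreases with the weight of this point. This use of a ball with many codewords is in the spirit of Dumer, Micciancio and Sudan \cite{DMS03}.

\emph{Rigidity.} The code is fixed, so unwanted codewords cannot be removed by extra constraints. We must prove that \emph{no other} codeword is close to $y_0$. In small dimension this follows from a recurrence and a Vandermonde argument. At constant rate it is the main difficulty. There we take $y_0$ linear over a subfield of constant index, reduce the question to conditions on matrices of constant size, and show by a tangent space computation that these conditions hold generically.

\subsection{Contributions and organization}

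Theorem~\ref{thm:length} gives hardness for every square or nearly square code of dimension at most $\frac13\log_qm$ and of sufficiently large length. This includes prime extension degrees. Theorem~\ref{thm:rate} gives hardness for square codes of any fixed rational rate, at lengths chosen by the reduction and at a radius close to $d/2$. Table~\ref{tab:compare} compares these results with \cite{Gab26}. They concern worst-case complexity, and they do not settle the particular radius $n-2$ for square codes.

\begin{table}[ht]
\centering
\caption{Deterministic NP-hardness of decoding Gabidulin codes, for fixed $q$.}\label{tab:compare}
\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{}}
\toprule
 & \cite{Gab26} & Theorem~\ref{thm:length} & Theorem~\ref{thm:rate}\\
\midrule
degree $m$ & $\approx3n$ & any in $[n,n+n^{1-\varepsilon}]$ & $n$\\
dimension $k$ & $1$ & any $\le\frac13\log_qm$ & $Rn+1$\\
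length & chosen & any large enough & chosen\\
support & encodes the formula & any & whole field\\
radius & $n-2$ & $\le n/2+n^{\varepsilon}$ if $m=n$ & $\le d/2+n^\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Organization.} Section~\ref{sec:prelim} collects the tools and defines the pivot problem, and Section~\ref{sec:overview} states the theorems. Section~\ref{sec:pivot} proves that the pivot problem is hard. Sections~\ref{sec:length} and~\ref{sec:rate}, which are independent of each other, prove the two theorems. Consequences and open questions follow in Sections~\ref{sec:cons} and~\ref{sec:disc}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Background: known tools}

The prime power $q$ is fixed. We write $L=\F_{q^m}$, and $\sigma$ for the map $x\mapsto x^q$. A finite field is given by an irreducible polynomial over $\F_q$. In fixed characteristic one can construct such polynomials, find roots, and compute isomorphisms between two presentations of a field, all in deterministic polynomial time \cite{Sho90,Ber70,Len91}.

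\paragraph{Linearized polynomials.} Let $K$ be a subfield of $L$, let $N=[L:K]$, and let $\tau(x)=x^{|K|}$. The \emph{$\tau$-polynomials} $\sum c_i\tau^i$, with $c_i\in L$, form a ring under composition, which we write as a product. Degrees are degrees in $\tau$, and an element of $L$ also denotes multiplication by that element. We use the following facts \cite{Ore33}, also in the case $K=\F_q$, $\tau=\sigma$.
\begin{itemize}
\item[(L1)] A non-zero $\tau$-polynomial of degree $j$ has a kernel of $K$-dimension at most $j$. Every $K$-linear map from a $j$-dimensional subspace of $L$ to $L$ is given by a unique $\tau$-polynomial of degree less than $j$.
\item[(L2)] A $K$-subspace $E$ is the kernel of a unique monic $\tau$-polynomial $\Pi_E$ of degree $\dim_KE$. Its constant coefficient is non-zero, and every $\tau$-polynomial vanishing on $E$ has the form $B\,\Pi_E$.
\item[(L3)] If $I=\im\Pi_E$, then $\im\Pi_I=E$. Indeed $\Pi_I\Pi_E=\tau^N-1$ is central, so the two factors commute. Hence $\im\Pi_I\subset E$, and the dimensions agree.
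\end{itemize}

\paragraph{Gabidulin codes.} Let $g\in L^n$ have $\F_q$-independent coordinates. Their span is called the \emph{support}. As in \cite{Gab26}, we identify $y\in L^n$ with the $\F_q$-linear map $g_i\mapsto y_i$ on the support, so that $\rk(y)$ is the rank of this map. The code $C=\Gab(g,k)$ consists of the restrictions of the $\sigma$-polynomials of degree less than $k$. We put $\dist(y,C)=\min_{c\in C}\rk(y-c)$.

\begin{definition}[$\GabDec$]
The input is a Gabidulin code $C$, a word $y$ and an integer $r$. The question is whether $\dist(y,C)\le r$.
\end{definition}

A close codeword is a certificate, so $\GabDec$ is in NP.

\paragraph{Algebraic geometry.} Section~\ref{sec:rate} uses two standard facts, valid in every characteristic (see e.g.\ \cite[Lecture~14]{Har92}). Points have coordinates in $\overline{\F}_q$.
\begin{itemize}
\item[(G1)] A constructible subset of $\mathbb A^a$ of dimension less than $a$ lies in the zero set of a non-zero polynomial over $\F_q$. In particular, consider a polynomial system on $\mathbb A^a\times\mathbb A^b$ and the set of its solutions at which the Jacobian has rank greater than $b$. This set has dimension less than $a$, so a non-zero polynomial over $\F_q$ vanishes on its projection to $\mathbb A^a$.
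\item[(G2)] Let a matrix $\cM$ with polynomial entries have rank exactly $j$ at a point. Then the Jacobian of its $(j+1)$-minors at this point has the same rank as the linear map sending a tangent vector to the induced map $\dot\cM:\Ker\cM\to\operatorname{Coker}\cM$. The dot denotes the derivative along that vector.
\end{itemize}

\subsection{Preliminaries: the Heavy Point pivot problem}

Let $\cP_t$ be the space of polynomials of degree less than $t$ in $\F_q[X]$, and let $[X^i]f$ denote a coefficient of $f$. A point of $\PP^1(\F_q(X))$ can be written $(a:b)$ with $a,b$ coprime polynomials, and its \emph{height} is then $\max(\deg a,\deg b)$. For an $\F_q$-subspace $\cU\subset\cP_D^2$, the \emph{weight} of the point is
\[
\wt(a:b)=\dim_{\F_q}\{(f,f')\in\cU:\ bf=af'\}.
\]
Primes never denote derivatives. We write $\wt(\cU)$ for the largest weight of a point.

\begin{definition}[Heavy Point, $\HP$]
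Given a basis of $\cU$ and an integer $J\ge1$, distinguish between $\wt(\cU)\ge2J$ and $\wt(\cU)\le J$.
\end{definition}

\begin{lemma}[specialization]\label{lem:spec}
Let $\cU\subset\cP_D^2$, and let $K=\F_q(\alpha)$ have degree at least $2D$ over $\F_q$. For $(a:b)\in\PP^1(K)$, let $\wt_\alpha(a:b)$ be the dimension of $\{(f,f')\in\cU:bf(\alpha)=af'(\alpha)\}$. Then $\max\wt_\alpha=\wt(\cU)$.
\end{lemma}

\begin{proof}
For two pairs in $\cU$, the polynomial $f_1f_2'-f_1'f_2$ has degree less than $2D$, so it vanishes at $\alpha$ only if it is zero. Evaluation at $\alpha$ is also injective on $\cU$. Thus a subspace consists of proportional pairs before evaluation if and only if it does after evaluation. \qed
\end{proof}

\section{Main results and overview of the reductions}\label{sec:overview}

For a non-empty 3-SAT formula $\Phi$, let $\nu\ge2$ be one plus the total number of its variables and clauses.

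\begin{theorem}[every length]\label{thm:length}
Fix $q$ and $0<\varepsilon<1$. There are a constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Its input is a 3-SAT formula $\Phi$, any Gabidulin code $C=\Gab(g,k)\subset\F_{q^m}^n$ with
\[
n\ge\nu^{C_0},\qquad n\le m\le n+n^{1-\varepsilon},\qquad 1\le k\le\tfrac13\log_qm,
\]
and an integer $0\le\Gamma\le n^{1-\varepsilon}$. Its output is a word $y$ and an integer
\[
r\le n/2+(1+\Gamma+m-n)\,n^{\varepsilon/2}
\]
such that $\dist(y,C)\le r$ if $\Phi$ is satisfiable, and $\dist(y,C)>r+\Gamma$ otherwise.
\end{theorem}

\begin{theorem}[every rational rate]\label{thm:rate}
Fix $q$, a rational number $0<R<1$ and $\varepsilon>0$. Then $\GabDec$ is NP-complete under deterministic polynomial-time many-one reductions, even when restricted to instances with
\[
m=n,\qquad k=Rn+1,\qquad r\le d/2+n^\varepsilon,
\]
where $d=n-k+1$ is the minimum distance.
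\end{theorem}

Both reductions follow the chain $\textsf{3-SAT}\to\HP\to\GabDec$, and their second steps have the same pattern. To $x\in L$ we attach a pair $(u,v)$, and the midpoint word is $y_0(x)=v$. The difference between $y_0$ and the codeword indexed by $(a:b)$ is a scalar multiple of $av-bu$, so it vanishes on the pairs $(a\xi,b\xi)$. The perturbation imposes $\rho=\dim\cU$ further linear conditions on $(u,v)$. On the pairs $(a\xi,b\xi)$, exactly $\rho-\wt(a:b)$ of them are independent. A heavy point therefore gives a closer codeword.

\section{From \textsf{3-SAT} to $\HP$}\label{sec:pivot}

\begin{proposition}\label{prop:pivot}
Put $S=26\nu^2$. Given $\Phi$ and $J\ge1$, one can compute in time polynomial in $\nu$ and $J$ a space $\cU\subset\cP_{JS}^2$ with the following properties.
\begin{enumerate}
\item[(i)] The map $(f,f')\mapsto f$ is injective on $\cU$. In particular $\dim\cU\le JS$.
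\item[(ii)] If $\Phi$ is satisfiable, some point of height less than $S$ has weight at least $2J$.
\item[(iii)] If $\Phi$ is not satisfiable, then $\wt(\cU)\le J$.
\end{enumerate}
\end{proposition}

For $J=1$ this is the construction of \cite{Gab26}, with the Frobenius replaced by the substitution $X\mapsto X^2$. We give the details because the passage to larger $J$ requires soundness over an arbitrary field $F\supset\F_q$.

\subsection{The basic instance}

Take one unknown $x_0$, an unknown $x_v$ for each variable $v$, and an unknown $x_c$ for each clause $c$. Attach the linear form $x_0-x_v$ to the literal $v$, and $x_v$ to its negation. Writing $\ell_1,\ell_2,\ell_3$ for the forms attached to the literals of $c$, impose
\[
x_v^2=x_0x_v,\qquad x_c^2=x_0x_c,\qquad x_0x_c=\ell_1\ell_2,\qquad x_c\ell_3=0 .
\]
A satisfying assignment gives a solution over $\F_q$ with $x_0=1$. Conversely, a non-zero solution over any field has $x_0\ne0$, by the first two families of equations. After scaling to $x_0=1$, the $x_v$ lie in $\{0,1\}$ and satisfy $\Phi$. Renumber the unknowns $x_1,\dots,x_\nu$, and write each equation as $\sum_{i\le j}c_{ij}x_ix_j=0$.

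Let $e_i$ be the integer obtained by reading the binary digits of $i-1$ in base $4$. Then $e_i<\nu^2$. The integers $e_i+2e_j$ are distinct for distinct ordered pairs $(i,j)$, since their binary digits alternate between those of $i-1$ and $j-1$. Let $\mathcal A$ be the span of the $X^{e_i}$. Let $\mathcal B$ be the space of those $b\in\cP_{3\nu^2}$ that satisfy $\sum_{i\le j}c_{ij}[X^{e_i+2e_j}]b=0$ for each equation of the system. For $a=\sum x_iX^{e_i}$ we have $a(X)a(X^2)=\sum_{i,j}x_ix_jX^{e_i+2e_j}$. Hence, for every field $F\supset\F_q$,
\begin{equation}\label{eq:tsm}
\Phi\text{ is satisfiable}\iff\exists\,a\in(F\otimes\mathcal A)\setminus\{0\}:\ a(X)a(X^2)\in F\otimes\mathcal B .
\end{equation}
Put $Z=X^{7\nu^2}$ and
\[
\cU_0=\bigl\{\bigl(a(X)+Zb(X),\ a(X^4)+Zb(X^2)\bigr):a\in\mathcal A,\ b\in\mathcal B\bigr\}\subset\cP_{S/2}^2 .
\]
The first entry of a pair determines its parameters $(a,b)$.

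\begin{lemma}\label{lem:basic}
For every field $F\supset\F_q$, the space $F\otimes\cU_0$ contains an $F$-plane of pairs that are proportional over $F(X)$ if and only if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $a$ be as in \eqref{eq:tsm} and $b=a(X)a(X^2)$. The pair with parameters $(0,b)$ is $Za(X^2)$ times the pair with parameters $(a,0)$, which gives the plane.

Conversely, take such a plane and two of its elements, with parameters $(a_1,b_1)$ and $(a_2,b_2)$. Expand the proportionality relation in powers of $Z$. The coefficients of $1$ and $Z$ have degree less than $7\nu^2$, so the three coefficients vanish separately. Those of $1$ and $Z^2$ give
\[
a_1(X)a_2(X^4)=a_2(X)a_1(X^4),\qquad b_1(X)b_2(X^2)=b_2(X)b_1(X^2).
\]
A rational function fixed by $X\mapsto X^2$ or by $X\mapsto X^4$ is constant, because the substitution multiplies its degree. So both projections of the plane, to $a$ and to $b$, have dimension at most one. The plane thus has a basis with parameters $(a,0)$ and $(0,b)$. For this basis the coefficient of $Z$ gives $a(X)b(X^2)=b(X)a(X^4)$. This says that $b(X)/(a(X)a(X^2))$ is fixed by $X\mapsto X^2$. It is therefore a non-zero constant, and \eqref{eq:tsm} applies. \qed
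\end{proof}

\subsection{Proof of Proposition~\ref{prop:pivot}}

Let $\cU=\bigoplus_{j=0}^{J-1}X^{jS}\cU_0$. Property (i) is inherited from $\cU_0$. If $\Phi$ is satisfiable, Lemma~\ref{lem:basic} with $F=\F_q$ gives a plane in $\cU_0$, and its $J$ shifts give (ii).

Suppose that $\Phi$ is not satisfiable. Let $Y$ be a new variable and $F=\F_q(Y)$. Lift $\sum_jX^{jS}\mathbf u_j\in\cU$, where $\mathbf u_j\in\cU_0$, to $\sum_jY^j\mathbf u_j\in F\otimes\cU_0$. The determinant of two lifted pairs has degree less than $S$ in $X$, so it vanishes whenever its value at $Y=X^S$ does. A subspace of proportional pairs in $\cU$ therefore lifts to proportional pairs. By Lemma~\ref{lem:basic}, these lie on a single $F$-line. Fix a basis of $\cU_0$ and a coordinate that is non-zero on this line. That coordinate embeds the subspace into the polynomials of degree less than $J$ in $\F_q[Y]$, which proves (iii). \qed

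\section{From $\HP$ to $\GabDec$ at every length}\label{sec:length}

\subsection{The received word}

Take an input of Theorem~\ref{thm:length} and put
\[
J=S+2+\Gamma+m-n,\qquad D=JS,\qquad t=\lfloor m/2\rfloor,\qquad\Delta=3kq^{2k}.
\]
For $C_0$ large enough we have $(S+1)^2\le n^{\varepsilon/2}$. Then
\begin{equation}\label{eq:D}
D\le S(S+2)(1+\Gamma+m-n)\le3n^{1-\varepsilon/2}.
\end{equation}
Also $\Delta\le m^{2/3}\log_qm$. Increasing $C_0$, we may assume $D,\Delta\le m/100$. Let $\cU\subset\cP_D^2$ be given by Proposition~\ref{prop:pivot}, with basis $(f_i,f_i')_{1\le i\le\rho}$, where $\rho\le D$.

Write $L=\F_q(\alpha)$, and identify $\cP_m$ with $L$ by evaluation at $\alpha$. Put
\[
p_0=X^{t-2D-1},\qquad p_1=X^t+1 .
\]
These polynomials are coprime and $\deg p_1=t$, so $(u,v)\mapsto up_0+vp_1$ is a bijection from $\cP_t^2$ to $\cP_{2t}$. For $x=up_0+vp_1$ define
\[
\varphi(u,v)=\sum_{i=1}^{\rho}X^{i-1}\cdot[X^{3D}](f_iv-f_i'u),
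\]
\[
y_0(x)=v,\qquad y(x)=v+p_0X^{4D+1}\varphi(u,v).
\]
If $m$ is odd, extend $y_0$ and $y$ linearly to $L$ by sending $X^{2t}$ to $0$. The received word is the restriction of $y$ to the support. Note that $\rk(y-y_0)\le\rho$.

Up to a projective transformation, the graph of $y_0$ on $\cP_{2t}$ is $\cP_t\times\cP_t$. The linear set defined by this space, and the weights of its points, were studied by Jena and Van de Voorde \cite{JV21}; see also \cite{NPSZ21}.

\subsection{Scalar codewords}

\begin{lemma}\label{lem:scalar}
Let $\lambda\in L$. If $\lambda=b/(ap_0+bp_1)$ for a point $(a:b)$ of height $\eta\le2D$, then the kernel of $y-\lambda$ on $\cP_{2t}$ has dimension $t-\eta-\rho+\wt(a:b)$. For every other $\lambda$ it has dimension at most $t-\rho$.
\end{lemma}

\begin{proof}
Let $(a:b)$ have height $\eta<t$, with $a,b$ coprime. Put $\omega=ap_0+bp_1$, which is non-zero in $L$, and $\lambda=b/\omega$. In $L$ we have
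\begin{align}
\omega\cdot(y_0-\lambda)(x)&=p_0\,(av-bu),\label{eq:base}\\
\omega\cdot(y-\lambda)(x)&=p_0\,\bigl(av-bu+\omega X^{4D+1}\varphi(u,v)\bigr).\label{eq:pert}
\end{align}
As $\deg(av-bu)<m$, the kernel of $y_0-\lambda$ on $\cP_{2t}$ is given by $(u,v)=(a\xi,b\xi)$ with $\xi\in\cP_{t-\eta}$.

Suppose $\eta\le2D$. The bracket in \eqref{eq:pert} has degree at most $t+7D<m$, so it vanishes in $L$ only if it is the zero polynomial. We have $\deg\omega\ge t-2D-1$: this is clear if $b=0$, and otherwise $\deg(bp_1)\ge t>\deg(ap_0)$. So if $\varphi(u,v)\ne0$, the last term of the bracket has degree at least $t+2D>\deg(av-bu)$. The kernel of $y-\lambda$ therefore corresponds to those $\xi\in\cP_{t-\eta}$ with $\varphi(a\xi,b\xi)=0$, that is,
\[
[X^{3D}]\bigl((bf-af')\xi\bigr)=0\qquad\text{for all }(f,f')\in\cU .
\]
The polynomials $bf-af'$ form a subspace of $\cP_{3D}$ of dimension $\rho-\wt(a:b)$. A non-zero one, of degree $j$, gives a non-trivial condition, as the choice $\xi=X^{3D-j}\in\cP_{t-\eta}$ shows. This proves the formula.

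Now let $\lambda$ be any other scalar. If $y_0-\lambda$ vanishes at some $up_0+vp_1\ne0$, then $\lambda=v/(up_0+vp_1)$. So $\lambda$ comes from a point of height $\eta$ with $2D<\eta<t$. In all cases the kernel of $y_0-\lambda$ on $\cP_{2t}$ has dimension at most $t-2D$. That of $y-\lambda$ has dimension at most $t-2D+\rho\le t-\rho$. \qed
\end{proof}

\subsection{The other codewords}

The word $y_0$ commutes with $\alpha$ on a large subspace. This keeps it far from all non-scalar codewords.

\begin{lemma}\label{lem:nonscalar}
Let $c=\sum_{j=0}^\kappa c_j\sigma^j$ with $1\le\kappa<k$ and $c_\kappa\ne0$. Then the kernel of $y-c$ on $L$ has dimension at most $t-\rho$.
\end{lemma}

\begin{proof}
The space $H=\{up_0+vp_1:u,v\in\cP_{t-\Delta}\}$ has codimension at most $2\Delta+1$ in $L$. For $x\in H$ and $0\le i\le\Delta$ we have $y_0(\alpha^ix)=\alpha^iy_0(x)$. Let $E=H\cap\Ker(y_0-c)$. For $\mathbf x=(x_0,\dots,x_{3\kappa-1})\in E^{3\kappa}$ and $l\in\mathbb Z$, put $\pi_l=\sum_i\sigma^l(\alpha)^ix_i$. If $0\le l<2\kappa$, the exponents $iq^l$ are at most $\Delta$, and so
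\[
y_0(\pi_l)=\sum_i\sigma^l(\alpha)^i\,c(x_i)=\sum_{j=0}^\kappa c_j\,\sigma^j(\pi_{l-j}).
\]
Suppose that $\pi_\kappa=\dots=\pi_{2\kappa-1}=0$. Applying this relation for $l=2\kappa-1,\dots,0$ in turn gives $\pi_l=0$ for all $-\kappa\le l<2\kappa$. The polynomial $\sum_ix_iY^i\in L[Y]$ has degree less than $3\kappa$ and vanishes at $3\kappa$ distinct conjugates of $\alpha$, so $\mathbf x=0$.

Thus $\mathbf x\mapsto(\pi_\kappa,\dots,\pi_{2\kappa-1})$ embeds $E^{3\kappa}$ into $L^\kappa$, and $\dim E\le m/3$. The kernel of $y-c$ has dimension at most $m/3+2\Delta+1+\rho\le t-\rho$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

Output the restriction of $y$ and the radius $r=m-t+\rho+S-2J$. Both are computed by linear algebra in polynomial time.

If $\Phi$ is satisfiable, Proposition~\ref{prop:pivot}(ii) and Lemma~\ref{lem:scalar} give a scalar $\lambda$ with $\dim\Ker(y-\lambda)\ge t-S-\rho+2J$. Then $y-\lambda$ has rank at most $r$ on $L$, hence also on the support.

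If $\Phi$ is not satisfiable, all weights are at most $J$. Since $\cP_{2t}$ has codimension at most one in $L$, Lemmas~\ref{lem:scalar} and~\ref{lem:nonscalar} give $\dim\Ker(y-c)\le t-\rho+J+1$ for every codeword $c$. On the support, $y-c$ has rank at least
\[
n-(t-\rho+J+1)=r+\Gamma+1 .
\]
Finally, $r\le m/2+D\le n/2+(S+1)^2(1+\Gamma+m-n)$ by \eqref{eq:D}. \qed

\section{From $\HP$ to $\GabDec$ at every rational rate}\label{sec:rate}

\subsection{What has to be shown}

Lemma~\ref{lem:nonscalar} needs $q^{2k}$ to be smaller than $m$, so constant rate requires another midpoint word. We build it from a subspace $W$ that is linear over a large subfield. Section~\ref{sec:mid} gives the construction and lists the conditions needed on $W$. Section~\ref{sec:shape} shows that these conditions determine all nearby codewords. Section~\ref{sec:generic} shows that they hold outside certain hypersurfaces, and Section~\ref{sec:find} finds a suitable $W$ deterministically.

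\subsection{The fields, the code and the midpoint word}\label{sec:mid}

Fix an even integer $h>8/(1-R)$, and an integer $T>5h$ such that $N=2T/(1-R)$ is an integer. These constants depend only on $R$, and they satisfy
\begin{equation}\label{eq:const}
2T<N,\qquad hT>4N,\qquad T^2+hT+2hN<NT .
\end{equation}
Fix a generator $\theta$ of $\F_{q^N}$ over $\F_q$. For an integer $s\equiv1\pmod N$, chosen later, put
\[
K=\F_{q^s},\qquad L=K(\theta),\qquad\tau=\sigma^s,\qquad m=n=Ns .
\]
Let $C$ be the square Gabidulin code over $L$ of dimension $k=(N-2T)s+1=Rn+1$. Its minimum distance is $d=2Ts$.

We take coordinates in the $K$-basis $1,\theta,\dots,\theta^{N-1}$ of $L$. Since $\tau(\theta)=\theta^q$, both multiplication and $\tau$ are given by formulas over $\F_q$ that do not depend on $s$. Moreover
\begin{equation}\label{eq:frob}
\sigma^j(x)=\tau^j\bigl(x^{(q^j)}\bigr),
\end{equation}
where $x^{(q^j)}$ is obtained by raising each coordinate of $x$ to the power $q^j$.

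For $z=(z_1,\dots,z_T)\in L^T=K^{NT}$, define the $\tau$-polynomial
\[
V_z(x)=\det\bigl(\tau^i(z_1),\dots,\tau^i(z_T),\tau^i(x)\bigr)_{0\le i\le T}.
\]
The entries of its $N\times N$ matrix over $K$ are polynomials over $\F_q$ in the coordinates of $z$, independent of $s$. Write $V=V_z$ and $W=\langle z_1,\dots,z_T\rangle_K$. If the $z_i$ are $K$-independent, then $V$ is a non-zero scalar multiple of $\Pi_W$. We consider the following conditions on $z$. Recall that $V\theta$ is the map $x\mapsto V(\theta x)$.
\begin{description}
\item[(A)] $\dim_K(W+\theta W)=2T$ and $W\cap(K+K\theta)=0$.
\item[(B)] There are no $\tau$-polynomials $A\ne0$ and $B$ with $\deg A<\deg B=h$ and $A(W)\subset B(W)$.
\item[(C$_0$)] For every $\mu\in L\setminus K$, we have $\dim_K\Ker(V\theta-\mu V)<T$.
\item[(C$_j$)] (for $j\ge1$) For all $\mu,\vartheta\in L^*$ with $\dim_K(W+\vartheta W)=2T$, we have $\sigma^j\bigl(\mu V(\vartheta W)\bigr)\not\subset\im V$.
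\end{description}

Assume (A). By (L3) there is a monic $\tau$-polynomial $M$ of degree $N-2T$ with image $W\oplus\theta W$. As a $\sigma$-polynomial it has degree $k-1$, and it is the subspace polynomial of its kernel. For $x\in L$ write
\[
M(x)=u+\theta v\quad(u,v\in W),\qquad\text{and put}\qquad y_0(x)=v .
\]
For $(a:b)\in\PP^1(K)$, let $\omega=a+b\theta$ and $c_{a:b}=(b/\omega)M\in C$. Then
\begin{equation}\label{eq:mid}
\omega\cdot(y_0-c_{a:b})(x)=av-bu .
\end{equation}
So $y_0-c_{a:b}$ has image $\omega^{-1}W$, and its rank over $\F_q$ is $Ts=d/2$.

\subsection{The shape of nearby codewords}\label{sec:shape}

\begin{proposition}\label{prop:list}
Let $w\ge1$ be an integer with $Nw<s$. Assume (A), and (C$_j$) for $0\le j\le w$. Then every $c\in C$ with $\rk(y_0-c)\le d/2+w$ is one of the $c_{a:b}$.
\end{proposition}

The codeword $c$ is only $\F_q$-linear. The next lemma extracts $K$-linear information from it. Its proof resembles the triangular elimination used in linear-algebraic list decoding \cite{GX13}.

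\begin{lemma}\label{lem:filtration}
Let $Nw<s$, and let $\Theta_0,\dots,\Theta_w$ be $K$-linear endomorphisms of $L$ with $\dim_K\Ker\Theta_0\le T$. Suppose that the kernel $E$ of $\sum_{i=0}^w\sigma^i\Theta_i$ has $\F_q$-dimension at least $Ts$. Then:
\begin{enumerate}
\item[(i)] $\dim_K\Ker\Theta_0=T$;
\item[(ii)] if $1\le j\le w$ and $\Theta_i\in L\Theta_0$ for all $i<j$, then $\sigma^j\Theta_j(\Ker\Theta_0)\subset\im\Theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$, define $\pi_l:K\otimes_{\F_q}E\to L$ by $\pi_l(\gamma\otimes x)=\sigma^{-l}(\gamma)\,x$. These maps are semilinear over $K$. The Moore matrix of a basis of $K/\F_q$ is invertible, so $\pi_0,\dots,\pi_{s-1}$ have no common non-zero kernel vector. Evaluating on $\gamma\otimes x$ shows that
\begin{equation}\label{eq:rec}
\sum_{i=0}^w\sigma^i\Theta_i\,\pi_{l+i}=0\qquad\text{for all }l\in\mathbb Z .
\end{equation}
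Let $H_l$ be the common kernel of the $\pi_i$ with $l<i\le s-1$. Thus $H_{s-1}=K\otimes E$ and $H_{-1}=0$, and
\[
\sum_{l=0}^{s-1}\dim_K\pi_l(H_l)=\dim_{\F_q}E\ge Ts .
\]
For $0\le l\le s-1-w$, equation \eqref{eq:rec} gives $\pi_l(H_l)\subset\Ker\Theta_0$. If all these spaces had dimension less than $T$, the sum would be at most $(T-1)s+Nw<Ts$. So there is some $l\le s-1-w$ for which $\pi_l(H_l)$ has dimension $T$ and equals $\Ker\Theta_0$. This proves (i).

Fix this $l$ and take $\xi\in H_l$. Then $\pi_{l+1}\xi=\dots=\pi_{l+w}\xi=0$. Under the hypothesis of (ii), equation \eqref{eq:rec} at $l,l-1,\dots,l-j+1$ shows successively that $\Theta_0\pi_{l-i}\xi=0$ for $0\le i<j$. At $l-j$ it then reduces to $\Theta_0\pi_{l-j}\xi+\sigma^j\Theta_j\pi_l\xi=0$. Since $\pi_l\xi$ ranges over $\Ker\Theta_0$, this proves (ii). \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:list}]
We start from the usual key equation \cite{Loi06}. Let $E=\im(y_0-c)$, of $\F_q$-dimension $e\le Ts+w$, and let $\Pi_E$ be its subspace $\sigma$-polynomial. Then $\Pi_Ey_0=\Pi_Ec$ as maps. The $\sigma$-polynomial $\Pi_Ec$ has degree at most $e+k-1$, and it vanishes on $\Ker M$ because $y_0$ does. By (L2), $\Pi_Ec=B_0M$ with $\deg B_0\le e$. Therefore
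\[
\Pi_E(v)=B_0(u+\theta v)\qquad\text{for all }u,v\in W .
\]
Taking $v=0$ gives $B_0=BV$. Taking $u=0$ then gives $\Pi_E-BV\theta=AV$. Here $A$ and $B$ are $\sigma$-polynomials of degree at most $e-Ts\le w$. They are not both zero, so $e\ge Ts$. Moving the powers of $\sigma$ in $A$ and $B$ to the left, we obtain
\[
\Pi_E=\sum_{i=0}^w\sigma^i\Theta_i,\qquad\Theta_i\in LV+LV\theta .
\]
The constant coefficient of $\Pi_E$ is non-zero, so $\Theta_0$ is a non-zero $\tau$-polynomial of degree at most $T$. Hence Lemma~\ref{lem:filtration} applies, and $\dim_K\Ker\Theta_0=T$. By (C$_0$) and the $K$-linearity of $V$, we have $\Theta_0=\mu_0V\omega$ with $\mu_0\in L^*$, $\omega=a+b\theta$ and $(a:b)\in\PP^1(K)$. In particular $\Ker\Theta_0=\omega^{-1}W$.

Complete $\omega$ to a $K$-basis $(\omega,\omega')$ of $K+K\theta$, and put $\vartheta=\omega'/\omega$. Since $\omega W+\omega'W=W+\theta W$, the space $W+\vartheta W$ has dimension $2T$. Suppose that $\Theta_j\notin L\Theta_0$ for some $j$, and take the least such $j$. Then $\Theta_j=\mu_1V\omega'+\mu_2V\omega$ with $\mu_1\ne0$. Lemma~\ref{lem:filtration}(ii) gives
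\[
\sigma^j\bigl(\mu_1V(\vartheta W)\bigr)\subset\mu_0\im V ,
\]
which contradicts (C$_j$) for $\mu=\mu_1/\sigma^{-j}(\mu_0)$.

So every $\Theta_i$ lies in $L\Theta_0$, and $E=\Ker\Pi_E$ contains $\omega^{-1}W=\im(y_0-c_{a:b})$. The codeword $c-c_{a:b}$ thus has image in $E$. Its rank is at most $Ts+w<d$, so it is zero. \qed
\end{proof}

\subsection{The conditions hold generically}\label{sec:generic}

In this subsection, ``polynomial in $z$'' means a polynomial over $\F_q$ in the $NT$ coordinates of $z$ that does not depend on $s$.

\begin{lemma}\label{lem:AB}
There is a non-zero polynomial $F_*$ in $z$ such that $F_*(z)\ne0$ implies (A) and (B).
\end{lemma}

\begin{proof}
Each half of (A) follows from the non-vanishing of a suitable minor. The choices $z_i=\theta^{2i-2}$ and $z_i=\theta^{i+1}$, respectively, show that these minors can be taken not identically zero.

Suppose that (B) fails. Scaling $A$ and $B$, we may assume that $B$ is monic. There is a matrix $\gamma\in K^{T\times T}$ with
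\begin{equation}\label{eq:stab}
A(z_i)=\sum_l\gamma_{il}B(z_l)\qquad(1\le i\le T).
\end{equation}
We bound the dimension of the set of such $z$ over $\Omega=\overline{\F}_q$. The algebra $\Omega\otimes_KL=\Omega\otimes_{\F_q}\F_{q^N}$ is isomorphic to $\Omega^N$, and $\tau$ acts on it as a cyclic shift. Consider all triples $(A,B,\gamma)$ where $B$ is monic of degree $h$ over this algebra, $A$ has smaller degree and an invertible leading coefficient, and $\gamma\in\Omega^{T\times T}$. They form a constructible set of dimension at most $2hN+T^2$.

Fix such a triple. After a linear change of the $z_i$, the matrix $\gamma$ is triangular. Then \eqref{eq:stab} determines each $z_i$ from the previous ones up to $\Ker(A-\gamma_{ii}B)$. This kernel consists of sequences satisfying a linear recurrence of order at most $h$ whose leading coefficients are non-zero, so it has dimension at most $h$. The solutions $z$ of \eqref{eq:stab} thus form a space of dimension at most $hT$. Altogether, the $z$ violating (B) lie in a constructible set of dimension at most $2hN+T^2+hT<NT$, independent of $s$. Apply (G1) and multiply by the two minors. \qed
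\end{proof}

The role of (B) is to let us move $V$ almost freely on any small subspace. For a tangent vector $\dot z\in L^T$, the derivative $\dot V$ of $V_z$ is a $\tau$-polynomial of degree at most $T$ that depends $K$-linearly on $\dot z$.

\begin{lemma}\label{lem:free}
Assume (A) and (B). Let $Y\subset L$ be a $K$-subspace of dimension $h$ with $Y\cap W=0$. Then the image of $\dot z\mapsto\dot V|_Y$ has codimension at most $N$ in $\Hom_K(Y,L)$.
\end{lemma}

\begin{proof}
Let $I=\im V$, and let $\mathcal D$ be the space of $\tau$-polynomials $D$ of degree at most $T$ with $D(W)\subset I$. Differentiating the identity $V_z(z_i)=0$ gives $\dot V(z_i)=-V(\dot z_i)$. So every $D\in\mathcal D$ agrees on $W$ with some $\dot V$, and then $D-\dot V\in LV$ by (L2). As $\dim_KLV=N$, it is enough to prove that the restriction map $\mathcal D\to\Hom_K(Y,L)$ is onto. This claim is unaffected by scaling $V$, so we assume $V=\Pi_W$.

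Let $B=\Pi_Y$, which is injective on $W$, and let $W'=B(W)$. A map $Y\to L$ is given by some $D_0$ of degree less than $h$. We seek $D_1$ of degree at most $T-h$ with $D_0+D_1B\in\mathcal D$. Such a $D_1$ exists provided the $\tau$-polynomials of degree at most $T-h$ induce all $K$-linear maps $W'\to L/I$.

Suppose that they do not. By duality there is a non-zero $K$-endomorphism $\Lambda$ of $L$ with
\[
\Lambda(I)=0,\qquad\im\Lambda\subset W',\qquad\tr(D_1\Lambda)=0\ \text{ whenever }\deg D_1\le T-h .
\]
Here $\tr$ is the trace of a $K$-endomorphism, so $\tr(\mu\tau^i)$ equals $\Tr_{L/K}(\mu)$ if $N$ divides $i$, and $0$ otherwise. Write $\Lambda=\sum_{i=1}^N\lambda_i\tau^i$. Taking $D_1=\mu\tau^j$ for all $\mu\in L$ gives $\lambda_{N-j}=0$ for $0\le j\le T-h$. Hence $\deg\Lambda\le N-T+h-1$.

Since $\dim_KI=N-T$, fact (L2) gives $\Lambda=A\,\Pi_I$ with $A\ne0$ and $\deg A<h$. By (L3), $A(W)=\im\Lambda\subset B(W)$. This contradicts (B). \qed
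\end{proof}

\begin{lemma}\label{lem:C0}
There is a non-zero polynomial $F_0$ in $z$ such that (A), (B) and $F_0(z)\ne0$ imply (C$_0$).
\end{lemma}

\begin{proof}
Consider the $(N-T+1)$-minors of $\cM=V_z\theta-\mu V_z$ as equations in $(z,\mu)\in\mathbb A^{NT}\times\mathbb A^N$. Suppose that $z$ satisfies (A) and (B), and that $\mu\in L\setminus K$ violates (C$_0$). Then $(z,\mu)$ is a solution. By (G1), it suffices to show that the Jacobian has rank greater than $N$ there.

Let $E=\Ker\cM$. If $x\in E\cap W$, then $\theta x\in W$, so $x=0$ by (A). Hence $\cM\ne0$, $\dim_KE=T$, and $V$ is injective on $E$.

There is a subspace $H\subset V(E)$ of dimension $h/2$ with $\dim_K(H+\mu H)=h$. To build it, start from $H=0$ and repeatedly add a vector $x\in V(E)$ such that $(a+b\mu)x\notin H+\mu H$ for all $(a:b)\in\PP^1(K)$. Since $\mu\notin K$, each $a+b\mu$ is non-zero. So at most $(|K|+1)|K|^{h-2}<|K|^T$ vectors are excluded at each step.

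Let $E'$ be the preimage of $H$ in $E$, and let $Y=E'+\theta E'$. On $E$ we have $V(\theta x)=\mu V(x)$, so $V(Y)=H+\mu H$. It follows that $Y=E'\oplus\theta E'$ has dimension $h$ and that $Y\cap W=0$. Because the sum is direct, the map
\[
\Hom_K(Y,L)\longrightarrow\Hom_K(E',L/\im\cM),\qquad D\longmapsto D\theta-\mu D,
\]
is onto. Its target has dimension $hT/2$. When only $z$ varies, $\dot\cM=\dot V\theta-\mu\dot V$. By Lemma~\ref{lem:free} and (G2), the Jacobian has rank at least $hT/2-N$, which exceeds $N$ by \eqref{eq:const}. \qed
\end{proof}

\begin{lemma}\label{lem:Cj}
For every $j\ge1$ there is a non-zero polynomial $F_j$ in $z$ such that (A), (B) and $F_j(z)\ne0$ imply (C$_j$). It has $O(1)$ monomials and degree $O(q^j)$, and its list of monomials can be computed in time polynomial in $j$.
\end{lemma}

\begin{proof}
Introduce a second tuple $z'$, and consider the $N\times(N+T)$ matrix
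\[
\cM=\bigl(\,V_z\ \big|\ \mu V_{z'}(\vartheta z_1')\ \big|\ \cdots\ \big|\ \mu V_{z'}(\vartheta z_T')\,\bigr).
\]
Its $(N-T+1)$-minors are equations in $(z,z')\in\mathbb A^{2NT}$ and $(\mu,\vartheta)\in\mathbb A^{2N}$. They do not depend on $j$ or $s$.

Suppose that $z$ satisfies (A) and (B), and that $(\mu,\vartheta)$ violates (C$_j$). Evaluate $\cM$ at $(z,\sigma^jz,\sigma^j\mu,\sigma^j\vartheta)$. Its last $T$ columns are the vectors $\sigma^j(\mu V(\vartheta z_i))$. They are $K$-independent and lie in $\im V$, so $\cM$ has rank exactly $N-T$. Write them as $V(x_1),\dots,V(x_T)$. Then $Y=\langle x_1,\dots,x_h\rangle_K$ has dimension $h$ and meets $W$ trivially. The kernel of $\cM$ contains $(x_i,-\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. When only $z$ varies, $\dot\cM$ sends this vector to $\dot V(x_i)$. By Lemma~\ref{lem:free} and (G2), the Jacobian \emph{with respect to $z$ alone} has rank at least $hT-N>2N$.

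By (G1) there is one non-zero polynomial $F(z,z')$ that vanishes at all such pairs $(z,\sigma^jz)$, for all $j$ and $s$. If $q^j>\deg F$, we follow \eqref{eq:frob} and put
\[
F_j(z)=F\bigl(z,\tau^j(z^{(q^j)})\bigr).
\]
This polynomial is non-zero. Indeed, $\tau^j$ is an invertible linear change of the variables $z'$, and the substitution $z'=z^{(q^j)}$ keeps distinct monomials of degree less than $q^j$ distinct. The bounds on its size are immediate.

Finitely many $j\ge1$ remain. For each of them, substitute $z'=\tau^j(z^{(q^j)})$ directly into the minors. The derivative of $z^{(q^j)}$ is zero, so the Jacobian with respect to $z$ still has rank greater than $2N$ at the points considered above. Now (G1) on $\mathbb A^{NT}\times\mathbb A^{2N}$ gives $F_j$. These finitely many polynomials, together with $F$, depend only on $q$ and $R$. They are constants of the algorithm. \qed
\end{proof}

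\subsection{A deterministic choice of $W$}\label{sec:find}

The $F_j$ have exponentially large degree but few monomials. We separate their exponents modulo a prime, as in sparse identity testing \cite{KS01}.

\begin{proposition}\label{prop:find}
Given $w$ and $s_0$, one can compute in deterministic time polynomial in $w+s_0$ an integer $s\ge s_0$ with $s\equiv1\pmod N$, the fields $K$ and $L$, and a tuple $z\in L^T$ that satisfies (A), and (C$_j$) for $0\le j\le w$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:AB}, \ref{lem:C0} and~\ref{lem:Cj}, we need a point of $K^{NT}$ at which none of $F_*,F_0,\dots,F_w$ vanishes. Let $b=O(q^w)$ be an integer larger than all their degrees, and substitute $X^{b^i}$ for the $i$-th variable. This gives non-zero polynomials in $\F_q[X]$, each with $O(1)$ monomials and with exponents of $O(w)$ bits.

Consider the differences between distinct exponents of the same polynomial. Only $O(w^2)$ primes divide one of them. Let $p$ be the characteristic. By the prime number theorem for a fixed arithmetic progression, some prime $\ell\ge s_0$ with $\ell\equiv-1\pmod{8pN}$ divides none of these differences and is polynomially bounded in $w+s_0$. We find it by trial.

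Put $s'=(\ell-1)/2$ and $s=\ell s'$. Both $\ell$ and $s'$ are $-1$ modulo $N$, so $s\equiv1\pmod N$. By quadratic reciprocity (its supplement if $p=2$), $p$ is a square modulo $\ell$. Hence $\ell$ divides $q^{s'}-1$, and $\F_{q^{s'}}$ contains a primitive $\ell$-th root of unity $\zeta$. The field $K=\F_{q^s}$ has degree $\ell$ over $\F_{q^{s'}}$, and the norm of $\zeta$ is $\zeta^\ell=1$. By Hilbert's Theorem~90 there is $\beta\in K^*$ with $\sigma^{s'}(\beta)=\zeta\beta$. We obtain $\zeta$ by root finding and $\beta$ by linear algebra.

Each power $\beta^i$ is an eigenvector of the $\F_{q^{s'}}$-linear map $\sigma^{s'}$, with eigenvalue $\zeta^i$. Powers whose exponents are distinct modulo $\ell$ are therefore linearly independent. So none of our univariate polynomials vanishes at $\beta$, and we take the $z$ with coordinates $\beta^{b^i}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

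Apply Proposition~\ref{prop:pivot} with $J=1$. This gives $\cU\subset\cP_S^2$, with basis $(f_i,f_i')_{1\le i\le\rho}$ and $\rho\le S$, such that $\Phi$ is satisfiable if and only if $\wt(\cU)\ge2$. Apply Proposition~\ref{prop:find} with $w=2S$ and $s_0=2NS+S^{\lceil1/\varepsilon\rceil}$. Then $Nw<s$ and $S\le n^\varepsilon$.

Write $K=\F_q(\alpha)$. For $u\in W$, let $u_1\in K$ be its coordinate on $z_1$. With $M(x)=u+\theta v$ as before, define the received word by
\[
y(x)=v+\varphi(u,v),\qquad\varphi(u,v)=\sum_{i=1}^\rho\alpha^{i-1}\Tr_{K/\F_q}\bigl(f_i(\alpha)v_1-f_i'(\alpha)u_1\bigr).
\]
The map $\varphi$ is $\F_q$-linear with values in $K$, and $\rk(y-y_0)\le\rho$.

Let $(a:b)\in\PP^1(K)$ and $\omega=a+b\theta$. By \eqref{eq:mid},
\[
\omega\cdot(y-c_{a:b})(x)=(av-bu)+\omega\,\varphi(u,v).
\]
The first term lies in $W$ and the second in $K+K\theta$. By (A), the sum vanishes exactly when $(u,v)=(a\xi,b\xi)$ for some $\xi\in W$ with
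\[
\Tr_{K/\F_q}\bigl((bf(\alpha)-af'(\alpha))\,\xi_1\bigr)=0\qquad\text{for all }(f,f')\in\cU .
\]
The trace form is non-degenerate, so these are $\rho-\wt_\alpha(a:b)$ independent conditions on $\xi$. As $x$ ranges over $L$, the pair $(u,v)$ ranges over $W^2$, which has $\F_q$-dimension $2Ts$. Therefore
\[
\rk(y-c_{a:b})=Ts+\rho-\wt_\alpha(a:b).
\]
By Proposition~\ref{prop:list}, every other codeword $c$ satisfies
\[
\rk(y-c)\ge\rk(y_0-c)-\rho>Ts+w-\rho\ge Ts+\rho .
\]
Together with Lemma~\ref{lem:spec}, this gives the exact distance
\[
\dist(y,C)=d/2+\rho-\wt(\cU).
\]
Output $C$, $y$ and $r=d/2+\rho-2$, using any $\F_q$-basis $g$ of $L$. Then $r\le d/2+n^\varepsilon$, and $\dist(y,C)\le r$ if and only if $\Phi$ is satisfiable. The length $n=Ns$ is polynomial in $\nu$, and all steps take deterministic polynomial time. Membership in NP was noted in Section~\ref{sec:prelim}. \qed

\section{Consequences}\label{sec:cons}

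\subsection{Complexity consequences}

\begin{corollary}\label{cor:approx}
Fix $q$, $k\ge1$ and $0<\varepsilon<1$. Given a square Gabidulin code $C$ of dimension $k$ and a word $y$, it is NP-hard under deterministic reductions to find $c\in C$ with $\rk(y-c)\le\dist(y,C)+n^{1-\varepsilon}$. This remains true if $n$ is required to be prime.
\end{corollary}

\begin{proof}
Let $n=m$ be the least prime above $\max(\nu^{C_0},q^{3k})$, and apply Theorem~\ref{thm:length} with $\Gamma=\lfloor n^{1-\varepsilon}\rfloor$. Such a codeword is within distance $r+\Gamma$ of $y$ if and only if $\Phi$ is satisfiable. \qed
\end{proof}

In Theorem~\ref{thm:length} the code does not depend on the formula. Hardness therefore survives unlimited preprocessing of the code, in the sense of Bruck and Naor \cite{BN90}.

\begin{corollary}\label{cor:pre}
Fix $q$ and $0<\varepsilon<1$. For each large $n$, let $C_n$ be any Gabidulin code of length $n$ with $m\le n+n^{1-\varepsilon}$ and $1\le k\le\frac13\log_qm$. If the codes $C_n$ have maximum-likelihood decoding circuits of polynomial size, then $\mathrm{NP}\subset\mathrm{P/poly}$.
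\end{corollary}

\begin{proof}
Hard-wire $C_n$, for $n=\lceil\nu^{C_0}\rceil$, into the algorithm of Theorem~\ref{thm:length}. Run the decoder on $y$ and compare the resulting distance with $r$. \qed
\end{proof}

\subsection{Square codes at large radius}

The radii above are close to half the minimum distance. If randomness is allowed, the pivot problem also reaches radii close to $n$.

\begin{proposition}\label{prop:large}
For fixed $q$, the problem $\GabDec$ with $m=n$, $k=1$ and $r=n-2\lceil2\sqrt n\rceil$ is NP-hard under randomized polynomial-time reductions. The reduction never errs on satisfiable formulas, and errs with probability at most $4q^{-3n}$ on the others.
\end{proposition}

\begin{proof}
Take $n\ge36S^2$ and $J=\lceil2\sqrt n\rceil$, so that $2JS\le n$. Let $L=\F_q(\alpha)$ have degree $n$, and let $\cU$ be given by Proposition~\ref{prop:pivot}, with $\rho=\dim\cU$. By property (i), the rule $y(f(\alpha))=f'(\alpha)$ for $(f,f')\in\cU$ defines a linear map on a subspace $G\subset L$ of dimension $\rho$. Extend it to $L$ uniformly at random. If $\Phi$ is satisfiable, Lemma~\ref{lem:spec} gives a scalar $\lambda$ with $\dim\Ker(y-\lambda)\ge2J$.

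Otherwise, each $y-\lambda$ has a kernel of dimension at most $J$ on $G$. A kernel of dimension $2J$ on $L$ then forces the induced map $L/G\to L/(y-\lambda)(G)$ to vanish on some $J$-dimensional subspace. This map is uniformly random, and its target has dimension at least $n-\rho$. There are at most $4q^{J(n-\rho-J)}$ such subspaces, so this has probability at most $4q^{-J^2}\le4q^{-4n}$. Sum over the $q^n$ values of $\lambda$. \qed
\end{proof}

\section{Discussion and open questions}\label{sec:disc}

\paragraph{Constant rate and prime length.} Theorem~\ref{thm:length} allows every large length but only logarithmic dimension. Theorem~\ref{thm:rate} allows every rational rate but uses a subfield of constant index. We do not know how to obtain both features together. The missing step is an analogue of Proposition~\ref{prop:list} in a field without large proper subfields.

\paragraph{The extreme radii.} For square codes, our reductions do not reach radii within a constant of $d/2$. They also do not reach the radius $n-2$ for $k=1$, where the question is whether a given linearized polynomial is scattered.

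\paragraph{Approximation factors.} Unique decoding, combined with interpolation when it fails, approximates the distance to a Gabidulin code within a factor $2$. Corollary~\ref{cor:approx} concerns an additive error $n^{1-\varepsilon}$. Whether some constant factor greater than $1$ is NP-hard for square codes is left open.

\section{Conclusion}

The hardness of decoding Gabidulin codes does not depend on a specially chosen support. In dimension at most $\frac13\log_qm$, every sufficiently long square or nearly square code admits received words that encode a given 3-SAT formula. At each fixed rational rate, the same holds for square codes of suitable lengths, within $n^\varepsilon$ of half the minimum distance. Both results come from an exact description of the codewords near one well-chosen word.

\end{document}
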